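# Certifying a Single Kernel Takes Exponential Time: The Complexity of Hierarchical Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical multiple kernel learning (HKL) selects among exponentially many kernels by solving a convex problem. Its active-set algorithm uses one necessary and one sufficient condition for optimality, and the two do not match. We ask whether any efficient test can close this gap. We show, without any complexity assumption, that none can. For the multilinear polynomial kernel in $p$ variables, deciding whether only the constant kernel is selected is EXP-hard, and every algorithm needs time $2^{\Omega(p)}$ on some polynomial-size data sets where this is so. Computing the optimal value to a prescribed number of bits is PSPACE-complete, and approximating it within any constant factor is NP-hard. The unstructured $\ell^1$ problem on the same features can be solved with an NP oracle. In the worst case, the hierarchy therefore makes optimization harder, unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$.

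## 1 Introduction

A product kernel in $p$ variables can be evaluated in time $O(p)$, although it expands into exponentially many basis kernels. Bach [1, 2] proposed to select among these by placing them on a directed grid and applying a hierarchical norm of Zhao, Rocha and Yu [3]. His algorithm enlarges a working set of kernels until a sufficient condition for optimality holds. Related conditions have since been developed for general overlapping groups [4, 6] and other block norms [5].

The cost of this algorithm is polynomial in the size of the final working set. As noted in [1], that set also contains kernels which are added only to verify the sufficient condition, so it may be much larger than the support of the solution. This raises two questions. (1) Could a better test make the cost polynomial in the number of kernels that the solution actually uses? (2) Is the hierarchical problem easier than plain $\ell^1$-regularization over the same features?

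We know of no earlier lower bound for HKL that applies to all algorithms. Song, Cai and Zhao [7] identify a limitation of one particular rule for growing the working set. Known lower bounds for kernel methods include the #P-hardness of simulating Winnow over all monomials [8], and conditional quadratic bounds for Hilbertian regularization [9]. It is also classical that problems become exponentially harder when their input is described by a circuit [10], and this includes convex problems such as zero-sum games [11]. In HKL, however, the graph, the norm and the kernel are fixed, and only the data and the regularization parameter can carry a computation.

We show that this is enough. After setting up the problem in Section 2, we answer the first question negatively in Section 3, with an unconditional exponential lower bound. In Section 4 we show that high-accuracy optimization is PSPACE-complete, which answers the second question, and that hardness persists at constant accuracy. Proofs are in the Appendix.

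## 2 Hierarchical kernel learning on the Boolean grid

### 2.1 Kernels and regularization

We use the simplest grid of [1], the polynomial kernel of maximal degree one:
$$k(x,x')=\prod_{j=1}^p(1+x_jx'_j)=\sum_{w\in V}\Phi_w(x)\Phi_w(x'),\qquad \Phi_w(x)=\prod_{j\in w}x_j .$$
Here $V$ is the set of subsets of $[p]=\{1,\dots,p\}$, and the descendants of $v$ are $\mathrm D(v)=\{w:w\supseteq v\}$. The weights are $d_v=\rho^{|v|}$. All our results hold for every fixed rational $\rho>0$.

An *instance* consists of observations $(x_i,y_i)\in\mathbb Q^p\times\mathbb Q$, $i=1,\dots,n$, and a rational $\lambda>0$, all written in binary. With $X_{iw}=\Phi_w(x_i)$, HKL with the square loss minimizes
$$P(\beta)=\frac1{2n}\|y-X\beta\|^2+\frac\lambda2\,\Omega(\beta)^2,\qquad \Omega(\beta)=\sum_{v\in V}d_v\|\beta_{\mathrm D(v)}\| .$$
The term $v=\emptyset$ is the Euclidean norm of $\beta$, so $\Omega^2$ is strictly convex and the minimizer $\hat\beta$ is unique. We write $P^*=P(\hat\beta)$ and call kernel $w$ *selected* if $\hat\beta_w\ne0$.

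### 2.2 Optimality of the constant predictor

Let $e\in\mathbb R^V$ be the basis vector indexed by $\emptyset$, which represents the constant function $1$, and let
$$g=\frac1{n\lambda}X^\top(y-\mathbf 1).\tag{1}$$
Call $g$ *admissible* if there are numbers $\xi_{vw}$, for $\emptyset\ne v\subseteq w$, such that
$$\sum_v\xi_{vw}=g_w\quad(w\neq\emptyset),\qquad\qquad \sum_w\xi_{vw}^2\le d_v^2\quad(v\ne\emptyset).$$
Since $\Omega(e)=1$, the vector $e$ is optimal exactly when $g\in\partial\Omega(e)$. That is,
$$\hat\beta=e\iff g_\emptyset=1\text{ and }g\text{ is admissible}.\tag{2}$$
When $g_\emptyset=1$, the best constant predictor is $e$, so a failure of admissibility means that another kernel is selected. Admissibility is preserved when the $|g_w|$ decrease. If $g\ge0$, we may take $\xi\ge0$ by passing to positive parts and scaling down.

**The known test can be very conservative.** Take $n=1$, $x_1=(\rho/2,\dots,\rho/2)$, $y_1=2$ and $\lambda=1$. Then $g_w=2^{-|w|}d_w$, so $\hat\beta=e$. The sufficient condition $(S_{J,\varepsilon})$ of [1] asks that every minimal set $t$ outside the working set $J$ satisfy
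$$4^{-|t|}\Big(1+\frac{\rho^2}{4(1+\rho)^2}\Big)^{p-|t|}\le1+\varepsilon .$$
For $\varepsilon\le1$, this forces $|t|$ to grow linearly with $p$, so $J$ is exponentially large. This example has an obvious certificate, $\xi_{ww}=g_w$, and one might hope to repair the test. The next section shows that every repair fails somewhere.

## 3 Exact kernel selection

**Proposition 1 (Exact selection).** *Deciding whether the constant kernel is the only selected kernel is EXP-hard under polynomial-time many-one reductions, even for $x_i\in[0,1]^p$ and $y_i\in[0,2]$.*

*Moreover, there are a constant $c_0>0$ and a family of instances of size $p^{O(1)}$, all with $\hat\beta=e$, such that every deterministic algorithm for this decision problem takes more than $|V|^{c_0}=2^{c_0p}$ steps on infinitely many of them.*

Hence no condition checkable in polynomial time is both necessary and sufficient for optimality, even for the working set $J=\{\emptyset\}$. No algorithm lists the selected kernels in time polynomial in their number and the input size. Unless $\mathrm{NP}=\mathrm{EXP}$, optimality does not even have short, efficiently checkable certificates.

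The proof reads admissibility as a load-sharing problem, in the spirit of the flow formulation of $\ell^\infty$ group norms in [12]. Vertex $w$ divides a load $g_w$ among its ancestors, each of which has a Euclidean budget. A vertex whose budget is exhausted by one load refuses all other loads at once. Exhaustion can therefore be copied, and it propagates like derivability in Horn logic, which is P-complete [13]. We lay out exponentially many Horn clauses on two consecutive levels of the grid, and show that polynomially many observations generate the required loads.

## 4 Approximate optimization

The instances of Proposition 1 rely on budgets being met with equality. We now determine what remains when a numerical tolerance is allowed.

### 4.1 High accuracy

**Proposition 2 (PSPACE-completeness).** *Let the input be an instance together with an integer $L$ in unary.*

*(a) It is PSPACE-hard to distinguish the case $\hat\beta=e$ from the case $P^*\le P(e)-2^{-L}$.*

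*(b) A number within $2^{-L}$ of $P^*$ can be computed in polynomial space.*

Part (b) does not follow from standard interior-point bounds, whose iteration count of order $|V|^{1/2}$ is exponential. We give a path-following method whose iteration count is polynomial in the input size and $L$. As in matrix scaling [17], the Jacobian in logarithmic coordinates is of Laplacian type. Our contraction estimate is a discrete analogue of Tevzadze's argument for quadratic backward stochastic differential equations [16].

**Comparison with other norms.** If $\Omega$ is replaced by the Euclidean norm, the problem is kernel ridge regression and takes polynomial time. If it is replaced by $\sum_wd_w|\beta_w|$, then $e$ is optimal exactly when $g_\emptyset=1$ and $|g_w|\le d_w$ for all $w$, which is a coNP condition. The dual problem is then a convex quadratic program in $n+1$ variables, and an NP oracle finds violated constraints. The ellipsoid method [15] thus computes $L$ bits of its value in polynomial time with that oracle.

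| Norm | Is $e$ optimal? | $L$ bits of the optimal value |
|---|---|---|
| $\ell^2$ | polynomial time | polynomial time |
| weighted $\ell^1$ | in coNP | polynomial time with an NP oracle |
| hierarchical | EXP-hard | PSPACE-complete |

### 4.2 Constant accuracy

Duplicating the input variables lets the hierarchical norm imitate the $\ell^1$-norm, and Håstad's theorem on parities [18] then applies.

**Proposition 3 (Constant accuracy).** *Fix a rational $\lambda\in(0,1/18)$. For $x_i\in\{-\rho,\rho\}^p$ and $y_i\in[0,3]$, it is NP-hard to distinguish instances with $\hat\beta=e$ and $P^*\ge1/2$ from instances with $P^*\le9\lambda$.*

In particular, approximating $P^*$ within any constant factor is NP-hard. Moreover, an algorithm reaching additive error $\varepsilon$ in time polynomial in the input size, $1/\varepsilon$ and the number of selected kernels would give $\mathrm P=\mathrm{NP}$. Indeed, running it for the time it is allowed when one kernel is selected would distinguish the two cases.

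## 5 Conclusion

The gap between the necessary and the sufficient condition of HKL is intrinsic: a solution with one kernel can take exponential time to recognize. These are worst-case results. They are compatible with the bound of [1] in terms of the working set, and with its good performance in experiments. We leave open whether exact selection belongs to EXP, and where the problem lies between NP and PSPACE at inverse-polynomial relative accuracy.

## A Exact selection

### A.1 Generating loads from data

A *pattern* is a family $\{w\in V: w\cap W=A,\ |w|=j\}$, where $A\subseteq W\subseteq[p]$.

**Lemma 1.** *Given a rational linear combination $g$ of indicators of patterns, one can compute in polynomial time an instance satisfying (1), with $x_i\in[0,1]^p$ and $y_i\in[0,2]$.*

**Proof.** For one pattern, let $x(s,t)$ equal $st$ on $A$, zero on $W\setminus A$, and $t$ outside $W$. Then
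$$\Phi_w(x(s,t))=1_{w\cap W\subseteq A}\;s^{|w\cap A|}\,t^{|w|}.$$
The indicator of the pattern is the coefficient of $s^{|A|}t^j$. By Lagrange interpolation, this coefficient is a linear combination of the values at $s,t\in\{\frac1{p+1},\dots,\frac{p+1}{p+1}\}$. The interpolation weights do not depend on $w$ and are computable in polynomial time. Collecting these points over all patterns gives $g=X^\top\alpha$. Take $\lambda=1/(1+n\|\alpha\|_\infty)$ and $y=\mathbf 1+n\lambda\alpha$. ∎

### A.2 Sharing systems

Fix a level $\kappa\ge2$ and let $d=\rho^\kappa$. A *sharing system* consists of

- some sets $v$ of size $\kappa$, the *receivers*, with capacities $c_v\in(0,d]$;
- some sets $w$ of size $\kappa+1$, the *senders*, with demands $r_w>0$.

It is *feasible* if there are amounts $\xi_{vw}\ge0$, for receivers $v$ contained in senders $w$, with $\sum_v\xi_{vw}=r_w$ and $\sum_w\xi_{vw}^2\le c_v^2$. Its *load vector* is
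$$g_w=\begin{cases}(d_w^2-c_w^2)^{1/2}&\text{if $w$ is a receiver,}\\ d_w+r_w&\text{if $w$ is a sender,}\\ d_w&\text{otherwise.}\end{cases}\tag{3}$$
In particular $g_\emptyset=1$.

**Lemma 2.** *The load vector is admissible if and only if the system is feasible.*

**Proof.** Feasible amounts extend to a witness of admissibility by setting $\xi_{ww}=\min\{g_w,d_w\}$ and all remaining entries to zero.

Conversely, let $\xi\ge0$ be a witness. We claim that $\xi_{vv}=g_v$ whenever $1\le|v|\le\kappa$. By induction on $|v|$, each nonempty $u\subsetneq v$ has $\xi_{uu}=d_u$, hence $\xi_{uv}=0$, and the claim follows.

Thus non-receivers of size at most $\kappa$ have no budget left, and a receiver has squared budget $c_v^2$ left. A sender has $\xi_{ww}\le d_w$, so it passes at least $r_w$ to receivers. Scaling down gives feasible amounts. ∎

### A.3 Placing Horn clauses on the grid

Let $M$ be a finite set, and call its subsets of a given size $k$ *atoms*. A *rule* consists of a window $W\subseteq M$ and subsets $B_0,B_1,\dots,B_\nu$ of $W$ of equal size, where $\nu\in\{0,1,2\}$. For each *context* $Z\subseteq M\setminus W$ of size $k-|B_0|$, the rule yields the clause
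$$z_1,\dots,z_\nu\Rightarrow z_0,\qquad z_j=B_j\cup Z,$$
with *bodies* $z_1,\dots,z_\nu$ and *head* $z_0$. The *derivable* atoms form the smallest family closed under all clauses. A clause *fires* if all its bodies are derivable.

Given $R$ rules, we enlarge $M$ by four *markers* $\ast,\mathsf i,\mathsf o,\bot$, and by three private markers $a_0,a_1,a_2$ for each rule. We identify the result with $[p]$, so that $p=|M|+3R+4$. We set $\kappa=k+2$ and write $[ab\,|\,z]$ for $\{a,b\}\cup z$, and similarly with three markers.

The *routed system* has, for every atom $z$, the clause
$$[\ast\mathsf i\,|\,z]\Rightarrow[\ast\mathsf o\,|\,z].\tag{R0}$$
For every original clause, it also has the following clauses, one per arrow:
$$[\ast\mathsf o\,|\,z_j]\Rightarrow[\mathsf oa_j\,|\,z_j]\Rightarrow\cdots\Rightarrow[\mathsf oa_j\,|\,z_0]\Rightarrow[a_0a_j\,|\,z_0]\qquad(1\le j\le\nu),\tag{R1}$$
$$[a_0a_1\,|\,z_0],\dots,[a_0a_\nu\,|\,z_0]\Rightarrow[a_1a_2\,|\,z_0],\tag{R2}$$
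$$[a_1a_2\,|\,z_0]\Rightarrow[a_1\mathsf i\,|\,z_0]\Rightarrow[\ast\mathsf i\,|\,z_0].\tag{R3}$$
The dots in (R1) exchange the elements of $B_j\setminus B_0$ for those of $B_0\setminus B_j$, one at a time, in an order independent of the context. For $\nu=0$, clause (R2) has no body. By construction, $[\ast\mathsf o\,|\,z]$ is derivable exactly when $z$ is.

The receivers are all sets occurring in these clauses. The sender of a clause is the union of its sets, except that for (R2) it is always $[a_0a_1a_2\,|\,z_0]$.

**Lemma 3.** *Distinct clauses have distinct senders, and the receivers contained in a sender are exactly the sets of its clause. The receivers and senders split into polynomially many disjoint patterns, three of which are the heads, bodies and senders of* (R0).

**Proof.** The markers of a sender identify its rule, if any, and the kind of step. Its intersection with $M$ then identifies the clause.

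If a sender has three markers, any receiver inside it has the same atom and two of these markers. The pairs not belonging to the clause are among $\mathsf{io}$, $\ast a_j$, $\mathsf oa_0$, $a_2\mathsf i$, and $a_0a_j$ with $j>\nu$. No receiver carries any of these.

Otherwise the sender is an exchange step, with markers $\mathsf oa_j$. A receiver inside it comes from the same rule and the same $j$. It has the same context, because all contexts of a rule have equal size. In this chain, sets earlier than the two of the clause contain an element already removed, and later ones contain an element not yet added. Neither kind lies in the sender.

Finally, as the context varies, each sender and each new receiver in (R1)–(R3) runs through a pattern whose window consists of $W$ and all markers. For (R0), the window consists of the markers alone. ∎

### A.4 Proof of Proposition 1

**From machines to rules.** By [14], a language decidable in time $2^{O(\ell)}$ on words of length $\ell$ is accepted by an alternating Turing machine in space $m=\Theta(\ell)$. We may assume one tape, two moves from each non-halting configuration, and, after adding a step counter, that every branch halts. Let $\Sigma$ be the alphabet and $Q$ the set of states. Put
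$$M=([m]\times\Sigma)\sqcup(Q\times[m])\sqcup\{0,1\},\qquad k=m+2 .$$
A configuration together with a truth value is then an atom.

For each state $q$, position $h$ and symbol $\sigma$, use the window $(\{h\}\times\Sigma)\cup(Q\times[m])\cup\{0,1\}$ and the head $B_0=\{(h,\sigma),(q,h),b\}$.

- If $q$ is halting, create one rule without bodies, where $b$ indicates acceptance.
- Otherwise, let move $j\in\{1,2\}$ write $\sigma_j$ and lead to $(q_j,h_j)$. For each $(b_1,b_2)\in\{0,1\}^2$, create a rule with $B_j=\{(h,\sigma_j),(q_j,h_j),b_j\}$. Here $b=b_1\vee b_2$ if $q$ is existential, and $b=b_1\wedge b_2$ if it is universal. Rules that leave the tape are omitted.

There are $R=O(\ell)$ rules, so $p=\Theta(\ell)$.

Consider a head $z\cup\{b\}$. Even if $z$ is not a valid configuration, it determines $q,h,\sigma$, the context, and hence its two successors when $q$ is not halting. By induction on the depth of derivations, at most one of $z\cup\{0\}$ and $z\cup\{1\}$ is derivable. So at most one choice of $(b_1,b_2)$ fires, and *each atom is the head of at most one firing clause*. The routed system inherits this property.

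Let $z^\star$ be the initial configuration with truth value $1$. Since all branches halt, $z^\star$ is derivable exactly when the word is accepted.

**From rules to capacities.** Call the receivers $[\ast\mathsf o\,|\,z]$ *large* and give them capacity $d$. Call the others *small* and give them capacity
$$c=\frac{2\tau d}{1+\tau^2}\le\frac d{R+1},\qquad\text{where }\tau=\frac1{2R+2}.$$
The demand of a clause is the capacity of its head. Add a *goal* sender $[\ast\mathsf o\bot\,|\,z^\star]$ with demand $c$. Its only receiver is $[\ast\mathsf o\,|\,z^\star]$.

Suppose that the word is accepted and that feasible amounts exist. By induction on derivations, each firing clause sends its whole demand to its head, because its bodies are already filled by their own firing clauses. Thus every derivable receiver is full. The goal cannot be served, which is a contradiction.

Suppose that the word is rejected. Let each firing clause send its demand to its head. Let each non-firing clause send $c$ to a non-derivable body, and let the goal send $c$ to its receiver. A non-firing clause of type (R0) sends the remaining $d-c$ to its head, which is also non-derivable. We check the capacities.

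- A derivable receiver gets exactly its capacity, from one sender.
- A small non-derivable receiver is a body of at most one clause, so it gets at most $c$.
- A large non-derivable receiver has squared load at most $(d-c)^2+(2R+1)c^2\le d^2$.

So the system is feasible exactly when the word is rejected.

The load vector is rational, since $(d^2-c^2)^{1/2}=d(1-\tau^2)/(1+\tau^2)$. By Lemma 3, it is a combination of polynomially many patterns. Lemmas 1 and 2 and Eq. (2) now give, in polynomial time, an instance in which only the constant kernel is selected if and only if the word is rejected. By padding, some EXP-complete language is decidable in time $2^{O(\ell)}$. As EXP is closed under complement, the first claim follows.

**The time bound.** By the time hierarchy theorem, choose a language decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$. Let $p\le C\ell$ in its reduction, set $c_0=1/(3C)$, and consider the instances produced by rejected words.

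Suppose that a correct algorithm stops within $2^{c_0p}\le2^{\ell/3}$ steps on all but finitely many of them. On any word, simulate it for $2^{\lceil\ell/3\rceil}$ steps, and reject exactly when it reports that only the constant kernel is selected. After correcting finitely many words, this decides the language in time $O(2^\ell)$, a contradiction. ∎

## B Approximate optimization

We call a positive quantity *moderate* if it lies between $2^{-\pi}$ and $2^{\pi}$, for a fixed polynomial $\pi$ in the length of the input.

### B.1 Proof of Proposition 2(a)

The exact blocking used above gives no moderate gap. We replace it by a system in which a small excess can travel along an exponentially long path.

**A graph of receivers.** Take a deterministic one-tape machine deciding a PSPACE-complete language in polynomial space $m$. Let $z^-$ be its initial configuration, and let $z^+\neq z^-$ be its unique accepting configuration, which has no successor. Encode configurations as in A.4, without truth values. For each transition and position, create a rule with $\nu=1$ leading from a configuration to its successor.

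By Lemma 3, each sender of the routed system contains exactly two receivers. The senders are thus the edges of a graph on the receivers, with degrees between $1$ and $p$. Each atom is the body of at most one original clause, and $z^+$ of none, so the two ends of a clause either both reach $z^+$ or both fail to. Hence $v^-=[\ast\mathsf o\,|\,z^-]$ and $v^+=[\ast\mathsf o\,|\,z^+]$ are connected exactly when the machine accepts.

Let $s=d/(p+1)$ and $\theta=2^{-p-2}$. Give every sender demand $2s$. Put $c_v^2=s^2\deg v$, with two exceptions:
$$c_{v^-}^2=s^2(\deg v^--\theta),\qquad c_{v^+}^2=s^2(\deg v^++1).$$
Let $\chi$ be the indicator vector of the nonempty sets of size less than $\kappa$. Define $g$ by (3), except that
$$g_w=\sum_{\emptyset\ne v\subseteq w}\frac{d_v}{\|\chi_{\mathrm D(v)}\|}\qquad\text{for }0<|w|<\kappa.\tag{4}$$

**If the machine accepts.** Take a simple path $v^-=u_0,\dots,u_l=v^+$, so that $l\le2^p$, and put $t_i=1/(2^{p+2}-2i)\in[\theta,2\theta]$. Let the $i$-th edge send $s(1-t_i)$ to $u_{i-1}$ and $s(1+t_i)$ to $u_i$. All other edges split their demand equally. Since $t_{i+1}-t_i=2t_it_{i+1}$ and $t_i\le t_{i+1}\le2t_i$,
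$$(1+t_i)^2+(1-t_{i+1})^2=2-4t_it_{i+1}+t_i^2+t_{i+1}^2\le2 .$$
Also $(1-t_1)^2\le1-\theta$ and $(1+t_l)^2\le2$, so the system is feasible. Extend the amounts as in Lemma 2 for $|v|\ge\kappa$, and set $\xi_{vw}=d_v\chi_w/\|\chi_{\mathrm D(v)}\|$ for $0<|v|<\kappa$. This shows that $g$ is admissible.

**If the machine rejects.** Let $\mathcal C$ be the component of $v^-$. Define $\gamma\in\mathbb R^V$ to equal

- $1$ on the senders of $\mathcal C$;
- $g_v\sqrt{\deg v}/c_v$ on the receivers $v$ of $\mathcal C$;
- $T_1$ on the non-receivers of size $\kappa$;
- $T_2$ on the nonempty sets of size less than $\kappa$;

and zero elsewhere. We bound from below
$$\Delta=\sum_{v\neq\emptyset}\big(g_v\gamma_v-d_v\|\gamma_{\mathrm D(v)}\|\big).$$
Each sender of $\mathcal C$ contributes $2s$. A receiver of $\mathcal C$ has $\|\gamma_{\mathrm D(v)}\|=d\sqrt{\deg v}/c_v$, and so contributes $-c_v\sqrt{\deg v}$. The degrees sum to twice the number of edges, and $v^+\notin\mathcal C$. These terms therefore total
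$$s\Big(\deg v^--\sqrt{\deg v^-(\deg v^--\theta)}\Big)\ge s\theta/2 .$$
A non-receiver of size $\kappa$ contributes at least $d\,(T_1-\sqrt{T_1^2+p})\ge-dp/(2T_1)$. The other sets of size at least $\kappa$ contribute zero.

Let $\gamma'$ be the part of $\gamma$ on sets of size at least $\kappa$. For $0<|v|<\kappa$ we have $\|\chi_{\mathrm D(v)}\|\ge1$, so
$$\|\gamma_{\mathrm D(v)}\|\le T_2\|\chi_{\mathrm D(v)}\|+\frac{\|\gamma'\|^2}{2T_2}.$$
By (4), $g^\top\chi=\sum_{0<|v|<\kappa}d_v\|\chi_{\mathrm D(v)}\|$. The lower levels thus contribute at least $-\|\gamma'\|^2\sum_vd_v/(2T_2)$ in total.

Choosing first $T_1$ and then $T_2$ moderate and large enough gives $\Delta\ge s\theta/4$. Since $c_v\ge s/2$, we also have $\|\gamma\|_1\le K$ for a moderate $K$ that depends only on $p$ and $\rho$.

**Building the instance.** The values (4) depend only on $|w|$. All receivers have degree $2$, apart from those of the form $[\ast\mathsf i\,|\,z]$ or $[\ast\mathsf o\,|\,z]$. These have degree $1$ unless $z$ contains exactly one pair $(q,h)$. In that case the degree is determined by this pair and by the intersection of $z$ with $\{h-1,h,h+1\}\times\Sigma$. So $g$ takes polynomially many values, each on a set whose indicator is a combination of polynomially many patterns.

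Round these values down to nonnegative rationals, with error at most $s\theta/(8K)$, keeping $g_\emptyset=1$. Then apply Lemma 1. In the accepting case, admissibility is preserved and $\hat\beta=e$. In the rejecting case, we still have $\Delta\ge s\theta/8$. Writing $\Omega_0=\Omega(\gamma)-\|\gamma\|$, we have for $t\ge0$
$$\Omega(e+t\gamma)^2=\big(\sqrt{1+t^2\|\gamma\|^2}+t\Omega_0\big)^2\le1+2t\Omega_0+t^2\Omega(\gamma)^2 ,$$
and consequently
$$P(e+t\gamma)\le P(e)-t\lambda\Delta+\frac{t^2}2\Big(\frac1n\|X\gamma\|^2+\lambda\Omega(\gamma)^2\Big).$$
Minimizing over $t$ gives $P^*\le P(e)-2^{-L}$ with $L$ polynomial. ∎

### B.2 A dimension-free Newton step

For a vector $b\ge0$ and arbitrary positive weights $d_v$, let
$$F(\beta)=\tfrac12\|\beta\|^2+\Omega(\beta)-b^\top\beta .$$
Functions, products and inequalities of vectors are understood entrywise. Write $\beta=\exp(u)$ and $N_v=\|\beta_{\mathrm D(v)}\|$. For $\mu>0$, define $\Psi(u)=\nabla F(\beta)-\mu/\beta$, that is,
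$$\Psi(u)_w=\beta_w-\frac\mu{\beta_w}+\sum_{v\subseteq w}d_v\frac{\beta_w}{N_v}-b_w .$$
Its Jacobian $H=\Psi'(u)$ acts by
$$(Hh)_w=\omega_wh_w+\sum_{w'}a_{ww'}(h_w-h_{w'}),$$
where
$$\omega_w=\beta_w+\frac\mu{\beta_w},\qquad a_{ww'}=\sum_{v\subseteq w\cap w'}\frac{d_v\beta_w\beta_{w'}^2}{N_v^3}.$$
The matrix $H$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $H^{-1}\ge0$ entrywise. Also $H^{-1}\omega=\mathbf 1$. We use the norm
$$\|h\|_H=\big\|\,H^{-1}|Hh|\,\big\|_\infty\ \ge\ \|h\|_\infty .$$

**Lemma 4.** *Suppose that $|\Psi(u)|\le\omega/40$, and let $T(h)=h-H^{-1}\Psi(u+h)$. Then $\|T(0)\|_H\le1/40$, and $T$ is $\frac12$-Lipschitz for $\|\cdot\|_H$ on the ball $\|h\|_H\le1/16$.*

**Proof.** The first claim follows from $H^{-1}\omega=\mathbf 1$. For the second, put
$$\Gamma(h)_w=\omega_wh_w^2+\sum_{w'}a_{ww'}(h_w-h_{w'})^2 .$$
Expanding shows that $\Gamma(h)=2h\cdot Hh-H(h^2)$. Therefore
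$$H^{-1}\Gamma(h)=2H^{-1}(h\cdot Hh)-h^2\le2\|h\|_H^2\,\mathbf 1.\tag{5}$$

Consider one term $\psi=\beta_w/N_v$. Let $\mathbb E$ average over $w'\in\mathrm D(v)$ with weights $\beta_{w'}^2/N_v^2$, and let $\delta_{w'}=h_{w'}-h_w$. Then $\psi(u+th)=\psi(u)\,(\mathbb E\exp(2t\delta))^{-1/2}$, so
$$|\psi''[h,h]|=\psi\,\big|3(\mathbb E\delta)^2-2\mathbb E\delta^2\big|\le2\psi\,\mathbb E\delta^2 .$$
The second derivative of $\beta_w-\mu/\beta_w$ is at most $\omega_wh_w^2$ in absolute value. Summing gives $|\Psi''(u)[h,h]|\le2\Gamma(h)$. By polarization and scaling, $|\Psi''(u)[h,h']|\le2\sqrt{\Gamma(h)\Gamma(h')}$.

Moving $u$ by at most $1/16$ in each coordinate multiplies $\omega_w$ and $a_{ww'}$ by at most $\exp(6/16)<2$. For $\|h\|_H\le1/16$, integrating along the segment from $u$ to $u+h$ thus gives
$$|H\,T'(h)h'|=|(\Psi'(u+h)-H)h'|\le4\sqrt{\Gamma(h)\Gamma(h')} .$$
Apply $H^{-1}$, then the Cauchy–Schwarz inequality in each row, then (5). We obtain $\|T'(h)h'\|_H\le8\|h\|_H\|h'\|_H\le\frac12\|h'\|_H$. ∎

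### B.3 Proof of Proposition 2(b)

**Reduction to minimizing $F$.** Let $\Omega^*$ be the dual norm and $\mathcal B$ its unit ball. By Fenchel duality,
$$P^*=\max_{\alpha\in\mathbb R^n}\ \lambda\alpha^\top y-\frac{n\lambda^2}2\|\alpha\|^2-\frac\lambda2\,\Omega^*(X^\top\alpha)^2 ,$$
and the maximizer satisfies $\|\alpha\|\le2\|y\|/(n\lambda)$. Since $\Omega^*\le\|\cdot\|$, we also have
$$\Omega^*(g)=\min_{0\le t\le\|g\|}\ t+\operatorname{dist}(g,t\mathcal B).$$
On these ranges, both objectives have moderate Lipschitz bounds. We can therefore enumerate $\alpha$ and $t>0$ over sufficiently fine grids in polynomial space. It remains to evaluate
$$-\tfrac12\operatorname{dist}(g,t\mathcal B)^2=\min_\beta\ \tfrac12\|\beta\|^2+t\,\Omega(\beta)-g^\top\beta$$
to any prescribed moderate accuracy. After absorbing $t$ into the weights and setting $b=|g|$, this is $\min F$. The minimizer $\beta^*$ satisfies $\beta^*\ge0$ and $\|\beta^*\|\le2\|b\|$.

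**Path following.** Start from $\beta=\sqrt\mu\,\mathbf 1$. There $|\Psi(u)_w|\le\sum_vd_v+\|b\|$ and $\omega_w=2\sqrt\mu$, so a moderate $\mu$ gives $|\Psi(u)|\le\omega/100$.

In each *phase*, replace $\mu$ by $0.99\mu$. This changes $\Psi(u)$ by at most $\omega/100$, and multiplies each $\omega_w$ by at least $0.99$, so Lemma 4 applies. Iterate $T$ from $0$, allowing an error $\eta\le1/160$ in $\|\cdot\|_H$ at each step. As $\frac1{40}+\frac1{32}+\frac1{160}=\frac1{16}$, the iterates stay in the ball. After $j$ steps they are within $2^{-j}+2\eta$ of the fixed point $h^*$, which satisfies $\Psi(u+h^*)=0$. Add the last iterate to $u$.

Polynomially many phases bring $\mu$ below any moderate target, and each moves $u$ by at most $1/16$ in each coordinate. So $\beta$ and $\omega$ stay moderate, with bounds that do not depend on the working precision. We likewise get moderate bounds on $H$, on $H^{-1}$, on the local Lipschitz constant of $\Psi$, and on the ratio $\|\cdot\|_H/\|\cdot\|_\infty$. Hence polynomially many steps, with polynomially many bits per entry, bring the residual below any moderate target. In particular, each phase restores $|\Psi(u)|\le\omega/100$. At the end, convexity and $\beta^*\ge0$ give
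$$F(\beta)-F(\beta^*)\le\big(\mu/\beta+\Psi(u)\big)^\top(\beta-\beta^*)\le\mu|V|+\|\Psi(u)\|\,\|\beta-\beta^*\| ,$$
which is as small as required.

**Space.** The computation has polynomially many rounds. Each produces an array indexed by $V$ or $V\times V$, using entrywise elementary functions, sums over $V$, or the solution of a linear system.

The determinant of an integer matrix of total bit size $S$ is computable in space $(\log S)^{O(1)}$ [19, 20]. By Cramer's rule, a linear system of exponential size can therefore be solved to the required precision in polynomial space. So each output bit of a round is computable in polynomial space, given access to the bits of earlier rounds. We store no array, and recompute each bit when it is requested. The recursion has polynomial depth, so the total space is polynomial. ∎

### B.4 Proof of Proposition 3

Consider $N$ parity equations in $m$ variables, given by triples $I_a\subseteq[m]$ and signs $\sigma_a\in\{\pm1\}$. For $S\subseteq[m]$, put
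$$\operatorname{cor}(S)=\frac1N\sum_{a=1}^N\sigma_a(-1)^{|S\cap I_a|}.$$
Håstad [18] proved that, for each fixed $\lambda\in(0,1/2)$, it is NP-hard to distinguish $\max_S\operatorname{cor}(S)\ge1-\lambda$ from $\max_S\operatorname{cor}(S)\le\lambda$. Complementing $S$ reverses the sign, so in the second case $|\operatorname{cor}(S)|\le\lambda$ for all $S$.

Create one observation for each $(a,\tau)\in[N]\times\{\pm1\}$, with label $1+\lambda+\tau\sigma_a$. Variable $0$ has value $\rho\tau$. Variable $j\in[m]$ has value $-\rho$ if $j\in I_a$, and $\rho$ otherwise. Make $K=\lceil4(m+1)^2/\rho^2\rceil$ copies of every variable.

Each feature $\Phi_w$ equals $d_w(-1)^{|S\cap I_a|}$ or $d_w\tau(-1)^{|S\cap I_a|}$, for some $S$ depending on $w$. By (1), features of the first kind have $|g_w|\le d_w$, and those of the second have $g_w=d_w\operatorname{cor}(S)/\lambda$. Moreover $g_\emptyset=1$.

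If all correlations are at most $\lambda$ in absolute value, then $\xi_{ww}=g_w$ witnesses admissibility. Thus $\hat\beta=e$ and $P^*=(1+\lambda+\lambda^2)/2\ge1/2$.

If $\operatorname{cor}(S)\ge1-\lambda$, put $l=|S|+1$. Let $\gamma$ equal $(\rho K)^{-l}$ on the $K^l$ sets consisting of one copy of each variable in $S\cup\{0\}$, and zero elsewhere. Its prediction is $\tau(-1)^{|S\cap I_a|}$, and
$$\Omega(\gamma)=\sum_{j=0}^l\binom lj(\rho K)^{j-l}K^{(l-j)/2}=\Big(1+\frac1{\rho\sqrt K}\Big)^l\le2 .$$
The vector $(1+\lambda)e+\gamma$ has empirical risk $1-\operatorname{cor}(S)\le\lambda$ and $\Omega$-norm at most $4$. Hence $P^*\le9\lambda$. ∎
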